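# Multi-Pass Scaled PCA: Exact Minimax Forecast Loss under Vanishing Gram-Matrix Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much can be gained by changing the scaling rule of scaled principal component analysis (sPCA) and by repeating it. We work in a Gaussian $r$-factor model with $T\asymp N^\eta$ periods, in which about $N^\nu$ of the $N$ predictors carry the factors and the second-moment matrix of the loadings has condition number at most $\kappa$. We consider all procedures that alternate $k$ times between regressing the predictors on proxies and forming reweighted Gram matrices. They may use $o(\log N)$ proxies and a small power of $N$ Gram matrices, each observed with Gaussian noise that can be polynomially smaller than its sampling error. When $2\nu+\eta<1$, and outside countably many critical lines, we find the exact minimax forecast loss. It is an inverse squared Chebyshev polynomial of degree $L=1+(k-1)\lceil\eta/(1-2\nu-\eta)\rceil$ if $L<r$, and zero otherwise. For one pass of marginal scaling, including sPCA itself, we also prove the lower bound without added noise.

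JEL codes: C22, C38, C53

Keywords: Forecasting, Scaled PCA, Weak Factors, Minimax Lower Bound, Phase Transition

## 1 Introduction

Principal component analysis (PCA) can fail when only a small fraction of a large panel carries the factors. Huang, Jiang, Li, Tong, and Zhou (2022) address this problem with scaled PCA (sPCA), which multiplies each predictor by its slope on the target before extracting components. With $N^\nu$ informative predictors, their consistency condition is $N^{1-\nu}/T^2\to0$, compared with $N^{1-\nu}/T\to0$ for PCA. Their model also contains irrelevant factors, and these create a difficulty. A predictor that loads only on irrelevant factors has slope zero, yet it may be needed to remove those factors from the other predictors.

In this paper, we ask how far the scaling idea can be taken in that model. We allow arbitrary weights, arbitrary processing of the weighted Gram matrices, and $k$ adaptive passes, so that series extracted in one pass can supervise the next. The model is Gaussian, the number of supervising series is $o(\log N)$, and the number of Gram matrices is at most a small power of $N$. Each Gram matrix carries a random perturbation, which may be a polynomially vanishing fraction of its sampling error.

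Let $T\asymp N^\eta$. For this class we find the exact minimax loss, outside countably many lines in the $(\eta,\nu)$ plane. The answer has three features.

First, with at least two factors, one pass of scaling has the same worst-case consistency boundary as no scaling, namely $2\nu+\eta=1$. Below it, the best rule loses the fraction $((\kappa-1)/(\kappa+1))^2$ of the predictable variance, where $\kappa$ bounds the condition number of the loadings' second-moment matrix.

Second, each further pass is worth exactly $d=\lceil\eta/(1-2\nu-\eta)\rceil$ steps of a noiseless partial least squares (PLS) iteration. This produces a sequence of critical lines that accumulate at $2\nu+\eta=1$.

Third, the optimal procedure uses the unscaled Gram matrix where PCA has already broken down. Multiplication by that matrix returns a series that is almost entirely noise, but the series still identifies useful predictors.

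This paper adds to work on supervised factor extraction, which includes Bair, Hastie, Paul, and Tibshirani (2006), Bai and Ng (2008), and Gao and Tsay (2023), and on PCA with weak loadings (Bai and Ng, 2023; Boot and Keijsers, 2025). The closest studies are Giglio, Xiu, and Zhang (2023, 2025). They observe that one round of screening can lose a factor, and they obtain consistency by extracting one factor per round. Hounyo and Li (2026) combine that iteration with scaling. These papers analyze particular estimators. We bound a whole class of procedures, and show that within it $1+\lceil(r-1)/d\rceil$ passes are necessary and sufficient for worst-case consistency with $r$ factors. Related phase diagrams for screening followed by PCA appear in Jin, Ke, and Wang (2017). Lower bounds for adaptive linear queries to a spiked matrix appear in Simchowitz, El Alaoui, and Recht (2017) and Kacham and Woodruff (2023). Our queries also return entire reweighted Gram matrices, so those bounds do not apply.

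Section 2 defines the procedures and states the results, and Section 3 concludes. The Appendix contains all proofs.

## 2 Methodology

### 2.1 Multi-Pass Scaling

Let $F$ be the $T\times r$ factor matrix, with rows $f_t'$ and columns $F_1,\dots,F_r$. Predictor $i$, viewed as a vector in $\mathbb R^T$, and the target satisfy

$$X_i=F\lambda_i+\sigma_ie_i,\qquad y_{t+1}=\beta'f_t+\epsilon_{t+1}. \tag{1}$$

The relevant factor is $\beta'f_t$, and the other $r-1$ directions are irrelevant. The goal is to forecast $y_{T+1}$. We write $|\cdot|$ for the Euclidean norm, $\iota_l$ for a coordinate vector, and $v^\circ$ for $v\in\mathbb R^T$ with its last entry set to zero.

A *$k$-pass procedure* starts from $y=(y_2,\dots,y_T,0)'$ and carries out the following two steps $k$ times.

1. Choose a batch of proxies $z\in\mathbb R^T$ with $z_T=0$, and observe the slopes $z'X_i$ of all $N$ predictors.

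2. Choose a batch of weight vectors $w\in\mathbb R^N$ with $|w|=1$, and for each observe
$$G(w)=\sum_{i=1}^Nw_iX_iX_i'+\delta\,\Xi. \tag{2}$$

Here $\Xi$ is a fresh symmetric matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. We call such a matrix *pure noise*. Every choice, and the final forecast $\hat y$, may be any measurable and possibly randomized function of what has been observed so far.

With $\delta=0$ and predictors standardized in population, sPCA is the one-pass procedure with $w_i\propto(y'X_i)^2$. PCA, ridge regression, PLS of any order, and PCA after marginal screening also use one pass. The method of Giglio, Xiu, and Zhang (2023) uses one pass per factor.

### 2.2 Assumptions

Fix $r$, $k$, $\nu\in(0,1)$, $\eta>0$, $\kappa>1$, and $0<\mu\le1/(2r\kappa)$. Let $N\to\infty$, and put

$$T=\lfloor N^\eta\rfloor,\qquad s=N^\nu,\qquad\gamma=1-2\nu-\eta .$$

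**Assumption 1:** The entries of $F$, $e_i$, and $\epsilon$ are independent standard normal variables. Independently of them, the $\lambda_i$ are i.i.d. Each is drawn from a distribution $\pi$ with probability $s/N$ and is zero otherwise. Moreover, $\sigma_i^2=1-|\lambda_i|^2$.

**Assumption 2:** The design $(\pi,\beta)$ does not depend on $N$. We have $|\beta|=1$, $\pi$ is supported on $\{|\lambda|^2\le1/2\}$, and the eigenvalues of $\Sigma=\int\lambda\lambda'\,d\pi$ lie in $[\mu,\kappa\mu]$.

**Assumption 3:** A procedure uses at most $p$ proxies and $K$ weight vectors in total, where $p,K\to\infty$. For a constant $c>0$,
$$p=o(\log N),\qquad K\le N^c,\qquad N^{-c}\le\delta\le1 .$$

Conditionally on the loadings, Assumptions 1 and 2 give a Gaussian case of the model of Huang et al. (2022) with unit-variance predictors. Under the normalization $|w|=1$, an off-diagonal Gram entry of an uninformative panel has standard deviation one. Thus $\delta$ measures the perturbation relative to sampling error.

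Some bound on $p$ is unavoidable, since $T-1$ proxies reveal the whole training panel. Our lower bounds concern methods built from slopes and weighted Gram matrices. They do not cover, for example, screening all $N^2$ pairwise correlations.

We evaluate a forecast by its out-of-sample loss $E(\hat y-\beta'f_T)^2$, which is the fraction of predictable variance that it misses. The minimax loss is

$$\mathcal R_k=\inf_{k\text{-pass procedures}}\ \sup_{(\pi,\beta)}\ \limsup_{N\to\infty}E(\hat y-\beta'f_T)^2 .$$

### 2.3 Asymptotic Forecasting Performance

We call $(\eta,\nu)$ *subcritical* if $\gamma>0$ and $\eta/\gamma$ is not an integer. In that case we set

$$d=\lceil\eta/\gamma\rceil,\qquad L=1+(k-1)d,\qquad\text{and require}\quad c<\tfrac14(\gamma-\eta/d). \tag{3}$$

Let $\mathcal C_L$ be the Chebyshev polynomial of degree $L$, so that $\mathcal C_L(\cos x)=\cos Lx$.

**Proposition 1.** *Suppose Assumptions 1–3 hold.*

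1. *If $\gamma<0$, then $\mathcal R_k=0$ for every $k\ge1$, and no data-dependent weights are needed.*

2. *If $(\eta,\nu)$ is subcritical and (3) holds, then*
$$\mathcal R_k=\begin{cases}\mathcal C_L\!\left(\dfrac{\kappa+1}{\kappa-1}\right)^{-2},&L<r,\\[3mm]0,&L\ge r.\end{cases}$$

Three comments help to interpret this result. First, part 1 is essentially known and is included to complete the diagram. The line $\gamma=0$ is the spectral threshold $s^2T\asymp N$ (Paul, 2007). Reaching it uses a subtraction of the noise floor, as in Dicker and Foster (2013) and Zhao (2026). The contribution is part 2.

Second, part 2 gives the sample length that $k$ passes require. Suppose $r\ge2$ and $\nu<1/2$, and let $n_k=\lceil(r-1)/(k-1)\rceil$, with $n_1=\infty$. In the cases covered by the proposition,

$$\mathcal R_k=0\quad\Longleftrightarrow\quad\eta>\Big(1-\frac1{n_k}\Big)(1-2\nu).$$

For $r\ge3$, any polynomial sample length therefore suffices with $r$ passes, while $r-1$ passes require $\eta>1/2-\nu$.

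Third, the losses can be large at moderate condition numbers, as Table 1 shows.

**Table 1: Minimax loss in percent, for $\kappa=9$, $r\ge8$, and $\nu<1/2$**

| $\eta/(1-2\nu)$ | $d$ | One pass | Two passes | Three passes |
|---|---|---|---|---|
| $(0,1/2)$ | 1 | 64.0 | 22.1 | 6.06 |
| $(1/2,2/3)$ | 2 | 64.0 | 6.06 | 0.39 |
| $(2/3,3/4)$ | 3 | 64.0 | 1.55 | 0.02 |
| above 1 | – | 0 | 0 | 0 |

#### 2.3.1 An Optimal Procedure

We construct series $v_j\approx F\Sigma^j\beta$ for $j=1,\dots,L$. These correspond to the Krylov directions that underlie PLS (Helland, 1988).

Take $2L$ fixed disjoint folds of predictors, each of size $n=\lfloor N/(2L)\rfloor$, and let $\bar s=ns/N$. Equal weights on a set $A$ yield, after rescaling,
$$G_A=\sum_{i\in A}X_iX_i'+\delta\sqrt{|A|}\,\Xi,\qquad G_\emptyset=0 .$$
In the first pass, request $G_{\mathcal I}$ for $L$ of the folds $\mathcal I$, which we call spare folds. The other folds are used for screening. No fold is used twice.

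Start from $v_0=y$. A pass that begins with $v_\ell$ proceeds as follows, with $d$ replaced by 1 in the first pass.

1. Form the proxies $u_0=v_\ell^\circ/\sqrt T$ and
$$u_{j+1}=\big[(G_{\mathcal I}-nI)u_j\big]^\circ\big/\sqrt{nT},\qquad 0\le j\le d-2, \tag{4}$$
using a new spare fold each time.

2. For $0\le j\le d-1$, let $A_j$ contain the predictors in a new screening fold with $|u_j'X_i|>|u_j|\log N$. Request all the $G_{A_j}$ together, and compute
$$v_{\ell+j+1}=G_{A_j}v_{\ell+j}^\circ/(\bar sT). \tag{5}$$

Finally, choose $\hat a\in\mathbb R^L$ to minimize $T^{-1}|y-\sum_ja_jv_j^\circ|^2+\zeta|a|^2$. The forecast is $\sum_j\hat a_jv_{j,T}$, truncated to $[-y_{\max},y_{\max}]$. Both $\zeta>0$ and $y_{\max}$ are constants.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, $(\eta,\nu)$ is subcritical, and $0\le\delta\le1$. For every polynomial $P$ of degree at most $L$ with $P(0)=1$,*
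$$\limsup E(\hat y-\beta'f_T)^2\le|P(\Sigma)\beta|^2+\zeta|P|^2+\varepsilon(y_{\max}).$$
*Here $|P|$ is the norm of the coefficient vector, and $\varepsilon(y_{\max})\to0$ as $y_{\max}\to\infty$, uniformly over designs and $\zeta$.*

*If $\gamma<0$, the same bound holds for any fixed $L$ in one pass, with $v_{j+1}=(G_{\mathcal I}-nI)v_j^\circ/(\bar sT)$ in place of (4) and (5).*

The factor signal in $u_0$ has size $\sqrt T$, and each application of (4) multiplies it by about $N^{-\gamma/2}$. After one application, the correlation of the proxy with the factors tends to zero. Screening, however, only needs the signal to exceed $\log N$. This remains true as long as $j\gamma<\eta$, which explains the value of $d$.

#### 2.3.2 A Matching Lower Bound

A *chain design* has $\beta=\iota_1$ and $\pi$ uniform on nonzero vectors $b_1,\dots,b_r$, where $b_l\in\operatorname{span}(\iota_l,\iota_{l+1})$ and $\iota_{r+1}=0$. A predictor with loading $b_l$ has *level* $l$. Only level 1 can be correlated with the target, and each later level helps to clean the one before it. Define
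$$\Delta_L=\operatorname{dist}\big(\beta,\operatorname{span}(b_1,\dots,b_L)\big).$$

**Proposition 3.** *Suppose Assumptions 1–3 and (3) hold, $(\eta,\nu)$ is subcritical, and $L<r$. In any chain design, every $k$-pass procedure satisfies*
$$\liminf E(\hat y-\beta'f_T)^2\ge\Delta_L^2,$$
*even if it knows $\pi$ and $\beta$.*

The proof shows that the weights of pass $m$ cannot concentrate on predictors beyond level $1+(m-1)d$. The procedure may reuse all the data in every pass. We then obtain Proposition 1 by choosing a chain whose spectrum is extremal for polynomial approximation. That last step follows the classical approach to lower bounds for Krylov methods (Nemirovsky, 1992).

### 2.4 Single Pass Forecast

For one pass of marginal scaling, the perturbation can be removed. The scaling may even depend on the predictor's entire history.

**Proposition 4.** *Suppose Assumption 1 holds and $r\ge2$. There is a design satisfying Assumption 2 with the following property. Let $\psi$ be any measurable map into $\mathbb R^J$, where $Js^2/N\to0$. Every forecast that is a function of $y$, $X_1^\circ,\dots,X_N^\circ$, and $\sum_i\psi(X_i^\circ,y)X_{iT}$ satisfies*
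$$\liminf E(\hat y-\beta'f_T)^2\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$

Suppose sPCA is estimated on the periods before $T$, with sample standardization and any number of components. Suppose also that the period-$T$ factors are obtained by projection on the estimated loadings. The forecast then has the form above with $J=T-1$, as does the forecast from any other marginal scaling function.

Consequently, $N^{1-\nu}/T^2\to0$ does not by itself make the out-of-sample sPCA forecast consistent. At $(\eta,\nu)=(0.5,0.2)$, for example, that condition holds and Proposition 4 applies. In this design the loadings have full rank, but multiplying them by the population slopes leaves rank one.

## 3 Conclusion

We have found the exact minimax loss of multi-pass scaling in a Gaussian weak factor model, for procedures with few proxies and slightly perturbed Gram matrices. Below the spectral threshold, the first pass is worth one Krylov step and every later pass is worth $\lceil\eta/(1-2\nu-\eta)\rceil$ steps. No choice of weights within the class does better.

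Two cases remain open. We do not determine the loss on the critical lines. Also, although the upper bound holds with $\delta=0$, our only lower bound for $\delta=0$ is the one-pass result of Proposition 4.

## References

Bai, J., Ng, S., 2008. Forecasting economic time series using targeted predictors. Journal of Econometrics 146, 304–317.

Bai, J., Ng, S., 2023. Approximate factor models with weaker loadings. Journal of Econometrics 235, 1893–1916.

Bair, E., Hastie, T., Paul, D., Tibshirani, R., 2006. Prediction by supervised principal components. Journal of the American Statistical Association 101, 119–137.

Boot, T., Keijsers, B., 2025. Diffusion index forecasts under weaker loadings: PCA, ridge regression, and random projections. arXiv:2506.09575.

Dicker, L. H., Foster, D. P., 2013. One-shot learning and big data with n = 2. Advances in Neural Information Processing Systems 26.

Gao, Z., Tsay, R. S., 2023. Supervised dynamic PCA: Linear dynamic forecasting with many predictors. arXiv:2307.07689.

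Giglio, S., Xiu, D., Zhang, D., 2023. Prediction when factors are weak. Working paper.

Giglio, S., Xiu, D., Zhang, D., 2025. Test assets and weak factors. Journal of Finance 80, 259–319.

Helland, I. S., 1988. On the structure of partial least squares regression. Communications in Statistics: Simulation and Computation 17, 581–607.

Hounyo, U., Li, Z., 2026. Supervised mixed-frequency learning for macro-financial forecasting when factors are weak. arXiv:2608.12589.

Huang, D., Jiang, F., Li, K., Tong, G., Zhou, G., 2022. Scaled PCA: A new approach to dimension reduction. Management Science 68, 1678–1695.

Ingster, Y. I., Suslina, I. A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer.

Jin, J., Ke, Z. T., Wang, W., 2017. Phase transitions for high dimensional clustering and related problems. Annals of Statistics 45, 2151–2189.

Kacham, P., Woodruff, D. P., 2023. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

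Nemirovsky, A. S., 1992. Information-based complexity of linear operator equations. Journal of Complexity 8, 153–175.

Paul, D., 2007. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statistica Sinica 17, 1617–1642.

Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum 34, 335–343.

Simchowitz, M., El Alaoui, A., Recht, B., 2017. On the gap between strict-saddles and true convexity: An Ω(log d) lower bound for eigenvector approximation. arXiv:1704.04548.

Smith, A., Thakurta, A., 2022. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.

Tropp, J. A., 2012. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12, 389–434.

Zhao, P., 2026. De-floored principal component regression: When rank selection alone is insufficient for prediction. arXiv:2607.16638.

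## Appendix: Proofs

Constants $C$ do not depend on $N$. "With high probability" means with probability tending to one, and TV denotes total variation distance. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Besides Pinsker's inequality and standard normal and chi-squared tail bounds, we use two published results.

- **Tropp (2012, Theorem 4.1).** For fixed symmetric $n\times n$ matrices $A_j$ and independent standard normal $g_j$,
$$\Pr\Big(\Big\|\sum_jg_jA_j\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2\|\sum_jA_j^2\|}\Big).$$
- **Prékopa (1973).** Integrating a log-concave function over some of its arguments gives a log-concave function.

### A.1 Proof of Proposition 1 from Propositions 2 and 3

*Upper bounds.* If $L\ge r$, apply Proposition 2 with $P(x)=\det(I-x\Sigma^{-1})$. Then $P(\Sigma)=0$, and the coefficients of $P$ are bounded over all designs. Letting $\zeta\to0$ and $y_{\max}\to\infty$ gives $\mathcal R_k=0$. Taking $L=r$ proves part 1 in the same way.

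If $L<r$, put $\Theta=\mathcal C_L((\kappa+1)/(\kappa-1))$ and use
$$P_*(x)=\Theta^{-1}\,\mathcal C_L\Big(\frac{\kappa+1-2x/\mu}{\kappa-1}\Big).$$
Since $P_*(0)=1$ and $|P_*(x)|\le1/\Theta$ on $[\mu,\kappa\mu]$, we get $\mathcal R_k\le\Theta^{-2}$.

*The extremal spectrum.* Let $L<r$. There are points $\mu=x_0<\dots<x_L=\kappa\mu$ with $P_*(x_j)=(-1)^j/\Theta$. For every $P$ of degree at most $L$, Lagrange interpolation gives
$$P(0)=\sum_j\omega_jP(x_j),\qquad\omega_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}.$$
The sign of $\omega_j$ is $(-1)^j$, so the choice $P=P_*$ shows that $\sum_j|\omega_j|=\Theta$.

Let $\Sigma=\operatorname{diag}(x_0,\dots,x_L,\mu,\dots,\mu)$. Let $\beta$ have the entries $(|\omega_j|/\Theta)^{1/2}$, followed by zeros. If $P(0)=1$, the Cauchy–Schwarz inequality gives
$$1\le\Theta\sum_j|\omega_j|P(x_j)^2=\Theta^2|P(\Sigma)\beta|^2 .$$
Hence $\beta$ is at distance at least $1/\Theta$ from $\operatorname{span}(\Sigma\beta,\dots,\Sigma^L\beta)$.

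*The chain.* Pass to an orthonormal basis in which $\beta=\iota_1$ and $\Sigma$ is tridiagonal. The vectors $\beta,\dots,\Sigma^{L-1}\beta$ are linearly independent, so they span the first $L$ coordinates. In the Cholesky factorization $\Sigma=BB'$, the matrix $B$ is invertible and lower bidiagonal.

Let $\pi$ be uniform on $b_l=\sqrt r\,B\iota_l$. Its second-moment matrix is $\Sigma$, and $0<|b_l|^2\le r\kappa\mu\le1/2$. This is therefore a chain design satisfying Assumption 2. Because $B'$ maps $\operatorname{span}(\iota_1,\dots,\iota_L)$ onto itself,
$$\operatorname{span}(b_1,\dots,b_L)=\operatorname{span}(\Sigma\beta,\dots,\Sigma^L\beta).$$
Thus $\Delta_L\ge1/\Theta$, and Proposition 3 completes the proof. ∎

### A.2 Proof of Proposition 2

Call a quantity *negligible* if it is $O_p(N^{-c'})$ for some $c'>0$. Say that $v$ *represents* $a\in\mathbb R^r$ if $|v^\circ|=O_p(\sqrt T)$ and $F'v^\circ/T-a$ is negligible. Then $y$ represents $\beta$. Given $F$, each fold and its perturbation are independent of the vectors to which they are applied.

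*Step 1: moments for a spare fold.* Condition on $F$ and $u$, and let $H=(G_{\mathcal I}-nI)u$. The $X_i$ in the fold are i.i.d. with
$$E X_iX_i'=I+(s/N)\big(F\Sigma F'-(\operatorname{tr}\Sigma)I\big).$$
Given $\lambda_i$ they are Gaussian, so fourth moments are bounded by a constant times squared second moments. Separating zero from nonzero loadings, we obtain, for any fixed matrix $B$,

$$EH=\bar s\big(F\Sigma F'u-(\operatorname{tr}\Sigma)u\big), \tag{6}$$

$$E|B'(H-EH)|^2\le C\Big[N\|B\|_F^2|u|^2+s\big(\|B'F\|_F^2+\|B\|_F^2\big)\big(|F'u|^2+|u|^2\big)\Big]. \tag{7}$$

The first term in (7) also covers the perturbation.

*Step 2: the proxies.* Let $\gamma>0$ and $\chi=\bar s\sqrt{T/n}\asymp N^{-\gamma/2}$. Suppose $v_\ell$ represents $a$. We claim that, for $j\le d-1$,

$$|u_j|=O_p(1),\qquad F'u_j=\vartheta_j(\Sigma^ja+\text{negligible}),\qquad\vartheta_j=\sqrt T\chi^j. \tag{8}$$

Here $\vartheta_j\asymp N^{(\eta-j\gamma)/2}$ grows polynomially. The claim holds for $j=0$. Assume it for some $j\le d-2$.

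With $B=I$, equations (6) and (7) give
$$|u_{j+1}|^2=O_p(\chi^2+1+sT/N)=O_p(1).$$
Next let $B$ be $F$ with its last row set to zero. The conditional mean of $F'u_{j+1}$ is $\vartheta_{j+1}(\Sigma^{j+1}a+\text{negligible})$, and its conditional variance is $O_p(1+\vartheta_{j+1}^2/s)$. This proves (8) for $j+1$.

*Step 3: screening.* Suppose $v=v_{\ell+j}$ represents $b=\Sigma^ja$. With high probability, every predictor in the screening fold satisfies
$$|e_i'u_j|\le|u_j|\log N,\qquad|e_i'v^\circ|\le|v^\circ|\log N,\qquad\max_t|X_{it}|\le\log N .$$
On this event no predictor with zero loading is selected. Every unselected predictor has $|\lambda_i'F'u_j|\le2|u_j|\log N$, so by (8) its value of $\lambda_i'b$ is uniformly negligible. It follows that
$$\mathbf 1\{i\in A_j\}\,X_i'v^\circ/T-\lambda_i'b$$
is uniformly negligible, and is zero when $\lambda_i=0$.

There are $O_p(s)$ nonzero loadings. The perturbation contributes $O_p(\log N/\sqrt{sT})$ to the entries of (5), uniformly. Therefore, uniformly in $t\le T$,
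$$v_{\ell+j+1,t}=\frac1{\bar s}\sum_{i\in\text{fold}}X_{it}\lambda_i'b+\text{negligible}=f_t'\Sigma b+\text{negligible}.$$
In particular, $v_{\ell+j+1}$ represents $\Sigma b$. By induction, for $1\le j\le L$,

$$T^{-1/2}|v_j-F\Sigma^j\beta|\quad\text{and}\quad v_{j,T}-f_T'\Sigma^j\beta\quad\text{are negligible.} \tag{9}$$

If $\gamma<0$, apply (6) and (7) with $u=v_j^\circ$ and $B=\iota_t$. The entry $v_{j+1,t}$ has conditional mean $f_t'\Sigma F'v_j^\circ/T-(\operatorname{tr}\Sigma)v^\circ_{j,t}/T$. Its conditional variance is at most $O_p(1)\{N^\gamma+(1+|f_t|^2)/s\}$, with the same $O_p(1)$ factor for all $t$. So (9) again follows by induction.

*Step 4: regression.* By (9), $\hat a$ converges in probability to the minimizer $a^*$ of
$$\Big|\beta-\sum_ja_j\Sigma^j\beta\Big|^2+\zeta|a|^2 .$$
The untruncated forecast is $f_T'\beta^*+o_p(1)$, where $\beta^*=\sum_ja_j^*\Sigma^j\beta$. Minimality gives $|\beta-\beta^*|^2\le|P(\Sigma)\beta|^2+\zeta|P|^2$ and $|\beta^*|\le2$. Truncation gives convergence of the expected loss. Its effect on a centered normal variable of variance at most 4 vanishes uniformly in $L^2$ as $y_{\max}\to\infty$. ∎

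### A.3 Proof of Proposition 3

Let $L_m=1+(m-1)d$, and let $S_m$ be the set of predictors whose level exceeds $L_m$. Predictors with zero loading belong to no $S_m$. With high probability, $|S_1|\le2s$. Put
$$\tau=N^{4c}s/N,\qquad\rho=\sqrt{s\tau T}\,\log N .$$
Since $\rho\le N^{-(\gamma-4c)/2}\log N$, condition (3) implies

$$p\rho\to0,\qquad\sqrt T\rho^d\to0. \tag{10}$$

The *exposure* of a set $S$ to a collection of weight vectors is $\delta^{-2}\sum_w\sum_{i\in S}w_i^2$. The main task is to show that the exposure of $S_m$ in pass $m$ is $o_p(\tau)$.

The first lemma replaces adaptive Gram matrices by nonadaptive observations. It is a vector form of the simulation argument that Smith and Thakurta (2022) use for Gaussian differential privacy.

**Lemma 1.** *Fix vectors $x_j$, $j\in S$. As long as the cumulative exposure of $S$ is at most $\tau$, the matrices $\sum_{j\in S}w_jx_jx_j'+\delta\Xi$ for adaptively chosen $w$ can be generated exactly from independent randomness and*
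$$Y_j=\sqrt\tau\,x_jx_j'+\Xi_j,\qquad j\in S, \tag{11}$$
*where the $\Xi_j$ are independent pure noise. The generating rule does not use the $x_j$.*

*Proof.* Suppose we hold an array $Y$ of the form (11) with parameter $\tau'$, whose noise is independent of the past. Let the next weight vector have exposure $t\in(0,\tau']$. Draw a pure noise array $\Xi'$, put $\alpha=t/\tau'$, and form
$$A=\sqrt\alpha\,Y+\sqrt{1-\alpha}\,\Xi',\qquad Y^+=\sqrt{1-\alpha}\,Y-\sqrt\alpha\,\Xi'.$$
These arrays have the form (11) with parameters $t$ and $\tau'-t$, and their noises are independent. Answer with $t^{-1/2}\sum_jw_jA_j$, which has the required law, and keep $Y^+$. If $t=0$, answer with $\delta$ times fresh pure noise. ∎

The second lemma handles adaptive slopes. For a unit vector $u\in\mathbb R^T$, write $V_u=I_q\otimes u$. A *query* $u$ to a vector $\xi\in\mathbb R^q\otimes\mathbb R^T$ returns $V_u'\xi\in\mathbb R^q$.

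**Lemma 2.** *Let $M$ be symmetric, with $\|M\|\le1/2$ and $\|MV_u\|_F^2\le\omega$ for all unit $u$. Consider $p$ adaptive orthonormal queries. The laws of the record under $\xi\sim N(0,I)$ and under $\xi\sim N(0,(I-M)^{-1})$ are within $Cp\sqrt\omega$ in TV.*

*Proof.* Condition on the first $h-1$ queries $u_j$ and their answers $\theta_j$. Let $\xi_\parallel=\sum_{j<h}V_{u_j}\theta_j$, and let $Q$ project onto the unqueried directions. Under the second law, $Q\xi$ is normal on the range of $Q$, with covariance $\Omega=(I-QMQ)^{-1}$ and mean $\Omega QM\xi_\parallel$.

The next answer therefore has a mean of norm at most $2|M\xi_\parallel|$. Its covariance is $I+V_{u_h}'\Omega QMV_{u_h}$, which has spectrum in $[2/3,2]$ and lies within $2\sqrt\omega$ of $I$ in Frobenius norm. The conditional Kullback–Leibler divergence of the first law relative to the second is thus at most $C(\omega+|M\xi_\parallel|^2)$.

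Under the first law, each $\theta_j$ is standard normal given the past, so $E|M\xi_\parallel|^2\le p\omega$. The chain rule bounds the total divergence by $Cp^2\omega$, and Pinsker's inequality finishes the proof. ∎

Now fix $2\le m\le k$, and write $\ell=L_{m-1}$, $S=S_{m-1}$, and $D=S_m$. Condition on loadings with $|S|\le2s$. Let
$$\xi=\big(F_1,\dots,F_r,(e_j)_{j\in S}\big)\in\mathbb R^q\otimes\mathbb R^T,\qquad q=r+|S|.$$
We compare two experiments.

- In Experiment I, $x_j=X_j$ for all $j\in S$.
- In Experiment II, $x_j=X_j$ for $j\in S\setminus D$, and $x_j=e_j$ for $j\in D$.

In both, an analyst sees $F_1,\dots,F_{\ell+1}$ and the matrices (11). The analyst then makes $p$ adaptive orthonormal queries to $\xi$, which form the columns of a matrix $Z$.

**Lemma 3.** *Uniformly over such loadings and over analysts, the records of the two experiments are within $o(1)$ in TV. In both experiments, $\sum_{l>\ell+d}|Z'F_l|^2=O_p(p)$.*

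*Proof.* We approximate both experiments by the same third one. In either experiment, $x_j=(a_j'\otimes I)\xi$ for a unit vector $a_j\in\mathbb R^q$. For $A\in\{S,S\setminus D\}$, define
$$M_j=\sqrt\tau\,Y_j-\tau TI,\qquad\mathcal M_A=\sum_{j\in A}a_ja_j'\otimes M_j,\qquad R_A=\frac\tau4\sum_{j\in A}\big(|x_j|^2-T\big)^2 .$$
Let $\Pi$ project onto the unobserved coordinates of $\xi$, and let $\xi_0=(I-\Pi)\xi$ be the observed part.

Relative to pure noise, $Y_j$ has likelihood $\exp(\sqrt\tau\,x_j'Y_jx_j/2-\tau|x_j|^4/4)$. Hence the posterior density of $\Pi\xi$ given $(\xi_0,Y_A)$ is proportional to

$$\exp\big\{-\tfrac12\xi'(I-\mathcal M_A)\xi-R_A\big\}. \tag{12}$$

*Step 1: norm bounds.* We have $M_j=\sqrt\tau\,\Xi_j+\tau(x_jx_j'-TI)$ and $E\,\Xi_j^2=(T+1)I$. Apply Tropp's inequality to each $\Xi_j$ and to $\sum_{j\in A}a_ja_j'\otimes\Xi_j$, whose variance parameter is at most $2s(T+1)$. Also, $\max_j|x_j|^2\le2T$ with high probability. Thus, with high probability,

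$$\max_{j\in A}\|M_j\|\le\rho/\sqrt s,\qquad\|\mathcal M_A\|\le\rho,\qquad|\xi_0|^2\le2rT. \tag{13}$$

This event is determined by $(\xi_0,Y_A)$, and we work on it whenever we condition on these variables.

*Step 2: the posterior is nearly Gaussian.* Let $\Gamma_A$ be the Gaussian law obtained by dropping $R_A$ from (12). Its covariance is at most $2I$. Its mean, including the observed coordinates, solves $\bar\xi_A=\xi_0+\Pi\mathcal M_A\bar\xi_A$. Therefore

$$\bar\xi_A=\sum_{h\ge0}(\Pi\mathcal M_A)^h\xi_0, \tag{14}$$

and $|\bar\xi_A|\le2|\xi_0|$. For a large constant $C_0$, the event $\mathcal B=\{\max_{j\in S}|x_j|^2\le C_0T\}$ consequently has $\Gamma_A(\mathcal B)=1-o(1)$.

Under the prior, $|x_j|^2\sim\chi^2_T$. The variable
$$U_j=T^{-1}\big(|x_j|^2-T\big)^2\,\mathbf 1\{|x_j|^2\le C_0T\}$$
has an exponential tail, uniformly in $T$. By convexity and $s\tau T\to0$,
$$E\big|e^{R_A}\mathbf 1_{\mathcal B}-1\big|\le\Pr(\mathcal B^c)+\max_jE\big(e^{s\tau TU_j/2}-1\big)=o(1).$$
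So the posterior expectation of $|e^{R_A}\mathbf 1_{\mathcal B}-1|$ is $o_p(1)$. Reweighting the posterior by $e^{R_A}\mathbf 1_{\mathcal B}$ gives exactly $\Gamma_A(\cdot\mid\mathcal B)$. The posterior, $\Gamma_A(\cdot\mid\mathcal B)$, and $\Gamma_A$ are therefore within $o_p(1)$ of one another in TV.

*Step 3: the mean decays along the chain.* Give $F_l$ position $l$, and give $e_j$ position $l+1$ when predictor $j$ has level $l$. Then $a_j$ is supported on positions $l$ and $l+1$. Each multiplication by $\Pi\mathcal M_A$ raises the highest occupied position by at most one.

The vector $\xi_0$ occupies positions at most $\ell+1$, so the terms $h\le d-1$ of (14) occupy positions at most $\ell+d$. For $j\in D$, the vector $a_j$ occupies only positions above $\ell+d$. These terms therefore do not involve $D$.

Their sum $\bar\xi$ is the same function of $(\xi_0,Y_{S\setminus D})$ for both choices of $A$ and in both experiments. It vanishes above position $\ell+d$. By (10) and (13),

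$$|\bar\xi_A-\bar\xi|\le C\sqrt T\rho^d=o(1). \tag{15}$$

*Step 4: $Y_D$ is nearly pure noise.* Given $(\xi_0,Y_{S\setminus D})$, the law of $Y_D$ is a mixture of shifts of pure noise. By Step 2, we may take the mixing law to be $\Gamma_{S\setminus D}(\cdot\mid\mathcal B)$. Let $x$ and $\tilde x$ come from independent draws of this law. The usual second-moment identity for Gaussian mixtures (Ingster and Suslina, 2003), followed by convexity, gives
$$1+\chi^2(\text{mixture},\text{pure noise})=E\exp\Big\{\frac\tau2\sum_{j\in D}(x_j'\tilde x_j)^2\Big\}\le\max_{j\in D}E\exp\big\{s\tau(x_j'\tilde x_j)^2\big\}.$$

Under $\Gamma_{S\setminus D}$, each $x_j$ with $j\in D$ has covariance at most $2I$ and, by Step 3, a mean of norm $o(1)$. Given $|\tilde x_j|^2\le C_0T$, the product $x_j'\tilde x_j$ is thus normal with second moment $O(T)$. Since $s\tau T\to0$ and $\Gamma_{S\setminus D}(\mathcal B)\to1$, the right side is $1+o(1)$. Hence $Y_D$ may be replaced by independent pure noise at a TV cost of $o(1)$.

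*Step 5: the queries.* Given $(\xi_0,Y_S)$, Step 2 lets us answer the queries from $\Gamma_S$. The coordinate belonging to $e_j$ appears only in $a_j$. Computing the Frobenius norm column by column therefore gives
$$\|\mathcal M_SV_u\|_F^2\le r\rho^2+\sum_{j\in S}\|M_j\|^2\le(r+2)\rho^2 .$$
Apply Lemma 2 to the centered unobserved coordinates, with $M=\Pi\mathcal M_S\Pi$. It replaces $\Gamma_S$ by $N(\bar\xi_S,\Pi)$ at a cost of $O(p\rho)=o(1)$. By (15), we may then replace this law by $N(\bar\xi,\Pi)$.

Both experiments are now within $o(1)$ of the following one. Draw $(\xi_0,Y_{S\setminus D})$ from their common law, draw $Y_D$ as pure noise, and answer the queries from one draw of $N(\bar\xi,\Pi)$. In this experiment the entries of $Z'F_l$, $l>\ell+d$, are independent standard normal variables. Both claims follow. ∎

For $1\le m\le k$ and $D=S_m$, define the *modified run* as follows. Execute the procedure through its choice of weights in pass $m$. Supply the true slopes, but use $e_j$ in place of $X_j$ in all Gram matrices whenever $j\in D$. Orthonormalize the proxies in order and pad them to $p$ columns, giving $Z$.

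**Lemma 4.** *Suppose that, in the modified run,*

*(i) the exposure of $D$ before pass $m$ is at most $\tau$ with high probability, and*

*(ii) $\sum_{l>L_m}|Z'F_l|^2=O_p(p)$.*

*Then the exposure of $D$ in pass $m$ of the modified run is $o_p(\tau)$.*

*Proof.* Fix $i$. Condition on $F$, $y$, and $(\lambda_j,e_j)$ for $j\ne i$. We compare $\lambda_i=0$ with $\lambda_i=b_l$, where $l>L_m$. In both cases predictor $i$ enters the Gram matrices as $e_ie_i'$.

Stop the run if the exposure of $\{i\}$ would exceed $\tau$ before pass $m$. By Lemma 1, the stopped run is a function of $Y=\sqrt\tau\,e_ie_i'+\Xi$, independent randomness, and the successively revealed slopes $\theta=Z'X_i$. The laws of the first two do not depend on $\lambda_i$, and we condition on them as well. Outside an event of probability at most $1/N$, we have $\sqrt\tau\|Y\|\le\rho$.

Given $Y$, the density of $e_i$ is proportional to $e^{-\Phi}$, where
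$$\Phi(x)=\tfrac12x'(I-\sqrt\tau\,Y)x+\tfrac\tau4|x|^4 .$$
For a fixed orthonormal $Z$, let $g_Z$ be the resulting density of $Z'e_i$. We bound $g_Z$ on both sides, uniformly in $Z$.

The function $\Phi(x)-(1-\rho)|Z'x|^2/2$ is convex and even. By Prékopa's theorem, $g_Z(\theta)e^{(1-\rho)|\theta|^2/2}$ is log-concave and even, so it is largest at zero. Hence

$$g_Z(\theta)\le g_Z(0)\,e^{-(1-\rho)|\theta|^2/2}. \tag{16}$$

For the other direction, let $x$ have density proportional to $e^{-\Phi}$ on $\{Z'x=0\}$. Symmetry gives $Ex=0$. Integration by parts gives $E\,x'\nabla\Phi(x)=T-p$, and so $E|x|^2\le2T$. By Jensen's inequality, for $|\theta|^2\le2T$,

$$\begin{aligned}\log\frac{g_Z(\theta)}{g_Z(0)}&\ge-E\big[\Phi(Z\theta+x)-\Phi(x)\big]\\&\ge-\frac{1+\rho}2|\theta|^2-\tau T|\theta|^2-\frac\tau4|\theta|^4\ \ge\ -\frac{1+o(1)}2|\theta|^2 .\end{aligned} \tag{17}$$

Let $\sigma^2=1-|b_l|^2$, a constant below one. Each column of $Z$ is determined by the earlier entries of $\theta$. Multiplying successive conditional densities shows that the likelihood ratio of $\theta$, for $\lambda_i=b_l$ against $\lambda_i=0$, is
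$$\sigma^{-p}\,g_Z\big((\theta-Z'Fb_l)/\sigma\big)\big/g_Z(\theta).$$
When $|\theta|^2\le2T$, equations (16) and (17) bound its logarithm by
$$Cp+\frac{1+o(1)}2|\theta|^2-\frac{1-\rho}{2\sigma^2}|\theta-Z'Fb_l|^2\le C\big(p+|Z'Fb_l|^2\big).$$
The last inequality uses $\sigma^2<1$. Since $p=o(\log N)$, the ratio is at most $N^{c/2}$ for large $N$ on the event
$$\mathcal A_i=\Big\{|Z'X_i|^2\le2T,\ \sum_{l>L_m}|Z'F_l|^2\le\sqrt{p\log N}\Big\}.$$

Let $W_i$ be the sum of $w_i^2$ over the weights of pass $m$, set to zero if the run was stopped for $i$. Then $\sum_iW_i\le K$. Using $\Pr(\lambda_i=0)\ge1/2$ and removing the conditioning, we get
$$E\big[W_i\mathbf 1_{\mathcal A_i}\mathbf 1\{i\in D\}\big]\le\frac sN\Big(2N^{c/2}EW_i+\frac KN\Big).$$
Summing over $i$ and using Assumption 3 gives
$$\delta^{-2}E\sum_{i\in D}W_i\mathbf 1_{\mathcal A_i}\le3N^{7c/2}s/N=o(\tau).$$
By (i), (ii), and a chi-squared tail bound, with high probability every $i\in D$ satisfies $\mathcal A_i$ and causes no stop. Markov's inequality completes the proof. ∎

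**Induction over passes.** We show that, in the actual run, the exposure of $S_m$ in pass $m$ is $o_p(\tau)$.

For $m=1$, the actual and modified runs coincide and (i) is vacuous. The proxies are independent of $F_2,\dots,F_r$, which gives (ii). Lemma 4 applies.

Let $m\ge2$. The sets $S_1,S_2,\dots$ decrease, so by induction the exposure of $S=S_{m-1}$ before pass $m$ is $o_p(\tau)$. Stop either run if this exposure would exceed $\tau$.

Given the loadings, $y$ and all predictors outside $S$ are functions of $F_1,\dots,F_{\ell+1}$ and independent noise. The slopes of predictors in $S$ are computed from queries to $\xi$. By Lemma 1, the stopped actual and modified runs are therefore produced by the same analyst, acting in Experiments I and II respectively.

Lemma 3 shows that their laws, jointly with the loadings, are within $o(1)$ in TV. The actual run is stopped with probability $o(1)$, so the same is true of the modified run. This gives (i), and Lemma 3 gives (ii). Lemma 4 bounds the exposure in the modified run, and the TV bound transfers that conclusion to the actual run.

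**The forecast.** The total exposure of $S_k$ over all $k$ passes is $o_p(\tau)$. Proxies have last entry zero, so slopes use only the $X_i^\circ$. By Lemma 1, outside an event of probability $o(1)$, the forecast is a randomized function of

- the loadings, $y$, and all the $X_i^\circ$;
- $X_{iT}$ for $i\notin S_k$;
- $Y_j=\sqrt\tau X_jX_j'+\Xi_j$ for $j\in S_k$.

Replace $X_j$ by $X_j^\circ$ in each $Y_j$. Given the data and the factors, the Kullback–Leibler divergence between the two versions is
$$\frac\tau4\sum_{j\in S_k}\big(2X_{jT}^2|X_j^\circ|^2+X_{jT}^4\big).$$
Its expectation is $O(s\tau T)=o(1)$, so the joint law of $(\hat y,f_T)$ changes by $o(1)$ in TV.

After the replacement, the forecast depends on $f_T$ only through $b_1'f_T,\dots,b_L'f_T$. Its error is therefore the sum of a variable $g\sim N(0,\Delta_L^2)$ and an independent variable. Among intervals of a given length, the centered one has the largest probability under the law of $g$. Hence, for every constant $M$,
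$$\liminf E(\hat y-\beta'f_T)^2\ge\liminf E\min\{(\hat y-\beta'f_T)^2,M\}\ge E\min\{g^2,M\}.$$
Letting $M\to\infty$ proves the proposition. ∎

### A.4 Proof of Proposition 4

Use the chain design of Section A.1 with $L=1$, for which $\Delta_1\ge(\kappa-1)/(\kappa+1)$. Condition on loadings such that $|S_1|\le2s$ and at least $N/2$ of them are zero. Write
$$\psi_i=\psi(X_i^\circ,y),\qquad H=\sum_{i:\lambda_i=0}\psi_i\psi_i',$$
and let $^+$ denote the Moore–Penrose inverse.

Fix $j\in S_1$. Its history is standard normal and independent of $y$ and of the predictors with zero loading. Thus $\psi_j$ is exchangeable with the $\psi_i$ of those predictors. The leverages of any collection of vectors in $\mathbb R^J$ sum to at most $J$, so
$$h_j=\psi_j'(H+\psi_j\psi_j')^+\psi_j\quad\text{satisfies}\quad Eh_j\le2J/N .$$
Since period $T$ is independent of the past,
$$E\sum_{j\in S_1}\sqrt{h_j}\,\big(1+|X_{jT}|\big)\le Cs\sqrt{J/N}=o(1).$$

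In particular, all the $h_j$ are at most $1/2$ with high probability. In that case each $\psi_j$ lies in the range of $H$, and $\psi_j'H^+\psi_j=h_j/(1-h_j)\le2h_j$. The vector $v=\sum_{j\in S_1}\psi_jX_{jT}$ therefore lies in the range of $H$ and has $v'H^+v=o_p(1)$.

Now condition also on the past, on $f_T$, and on all predictors with nonzero loading. The remaining part of $\sum_i\psi_iX_{iT}$ is $N(0,H)$. Deleting $v$ from the sum thus changes the joint law of $(\hat y,f_T)$ by $o(1)$ in TV. After the deletion, the forecast depends on $f_T$ only through $b_1'f_T$. The last paragraph of Section A.3 then gives the lower bound $\Delta_1^2$. ∎
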